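# Online Sampling from Log-Concave Distributions at the Optimal Cost per Epoch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex functions $f_0,f_1,\dots,f_T$ on $\mathbb R^d$ arrive one at a time, and at each epoch $t$ a sample from $\pi_t\propto e^{-\sum_{k\le t}f_k}$ is required. Suppose the functions are $L$-smooth, $\pi_t$ has width $C/\sqrt t$, and its mode moves by at most $\mathfrak D/\sqrt t$ while $t$ doubles. Lee, Mangoubi and Vishnoi showed that $\widetilde O(dL^2(C+\mathfrak D)^4\varepsilon^{-6}\log^8T)$ gradient evaluations per epoch give nearly independent samples with total variation error $\varepsilon$. We reduce this to
$$O\Big(LC^2\Big[(L\mathfrak D^2+d)\log\tfrac1\varepsilon+\log^3\tfrac{LC^2}{\varepsilon}\Big]\Big),$$
with no dependence on $T$ and no hidden logarithms. We also prove that every algorithm needs a per-epoch budget of $\Omega(L^2C^2\mathfrak D^2\log\frac1\varepsilon)$ when $d$ is at least logarithmic in the parameters and at most a small multiple of $L\min\{C,\mathfrak D\}^2$. When the drift term dominates, the two bounds agree up to a universal constant. The algorithm anneals a subsampled velocity-jump process. The lower bound combines a hidden ridge with a complex zero of its partition function.

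## 1 Introduction

The subject of this paper is the following problem of Lee, Mangoubi and Vishnoi [LMV19].

**Problem 1.1.** Convex functions $f_0,\dots,f_T:\mathbb R^d\to\mathbb R$ are revealed in order. During epoch $t\in\{1,\dots,T\}$, an algorithm may evaluate $\nabla f_k$ for any $k\le t$. It must then output a point whose law is within total variation (TV) distance $\varepsilon$ of $\pi_t\propto e^{-F_t}$, where $F_t=\sum_{k=0}^tf_k$. The outputs of different epochs should be nearly independent.

The standard example is Bayesian inference on a data stream, where $e^{-f_0}$ is the prior and $e^{-f_t}$ is the likelihood of the $t$-th observation. One gradient of $F_t$ already costs $t+1$ evaluations. Nevertheless, [LMV19] solve the problem with $\operatorname{polylog}(T)$ evaluations per epoch, without strong convexity. Their bound grows with the horizon, scales as $\varepsilon^{-6}$, and has no matching lower bound.

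Our main contribution is an algorithm whose cost per epoch is independent of the horizon and polylogarithmic in $1/\varepsilon$ (Theorem 2.1). It also removes the factor $d$ that multiplies the earlier bound. Our second contribution shows that its leading term is optimal in $L$, $C$, $\mathfrak D$ and $\varepsilon$ simultaneously (Theorem 2.2).

A natural approach is to feed variance-reduced gradients to a high-accuracy stochastic-gradient sampler such as that of [CCDR26]. This requires a warm start, pays for the tail scale of the noise where we want to pay only for its variance, and loses several logarithms. We instead use a velocity-jump process whose stationary law is unaffected by subsampling, and bound its relaxation time by the second moment of the stochastic gradient.

## 2 Our algorithm and results

### 2.1 Assumptions

Fix a minimizer $x_t^\star$ of each $F_t$. Let $L_0\ge L>0$ and $c=L_0/L$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz.

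**Assumption 1 (Smoothness).** The function $f_0$ is $L_0$-smooth, and $f_t$ is $L$-smooth for $t\ge1$.

**Assumption 2 (Bounded second moment).** For all $t$, $\ \mathbb E_{x\sim\pi_t}\|x-x_t^\star\|^2\le C^2/(t+c)$.

**Assumption 3 (Drift of mode).** If $t\le\tau\le\max\{2t,1\}$, then $\|x_t^\star-x_\tau^\star\|\le\mathfrak D/\sqrt{t+c}$.

These are the assumptions of [LMV19], except that they assume an exponential tail and derive Assumption 2 from it. Conversely, Assumption 2 implies such a tail by Lemma A.1(b).

The algorithm knows the constants and a point $x^0$ with $\|x^0-x_0^\star\|\le(C+\mathfrak D)/\sqrt c$. The proof in [LMV19] likewise uses $L_0\ge L$ and a start near $x_0^\star$. A worse start costs only a one-time computation (Remark 5.10).

Throughout, $0<\varepsilon\le1/2$ and
$$K=LC^2,\qquad\Delta=L\mathfrak D^2,\qquad\ell=\log(2/\varepsilon),\qquad\Lambda=\log(2K/\varepsilon).$$
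Integration by parts gives $d=\mathbb E_{\pi_t}\langle\nabla F_t(x),x-x_t^\star\rangle\le K$. The symbols $O$, $\Omega$ and $\lesssim$ hide only universal constants.

### 2.2 Algorithm for online sampling

Algorithm 1 is one step of a Markov chain for a target $e^{-V}$, where $\nabla V=\mathbb E_kg_k$ is an average of vector fields. Its jump rule is due to Monmarché, Rousset and Zitt [MRZ20]. We choose their free parameter so that all components can share one Poisson clock, and we cap the jump rate.

**Algorithm 1 (Velocity-jump step).** *Input:* a point $y$, fields $g_k$, and parameters $\kappa,\lambda$.

1. With probability $1/2$, return $y$. Otherwise draw $v\sim N(0,I_d)$ and a duration uniform on $[0,2\sqrt\kappa]$.
2. Move by $\dot y=v$ for that duration. At each ring of a Poisson clock of rate $\lambda(1+\sqrt{2/\pi})$:
   - Draw an index $k$, and draw $\xi\in\mathbb R$ with density proportional to $(1+|\xi|)e^{-\xi^2/2}$.
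   - Set $g=g_k(y)$ and $q=\langle v,g\rangle+\lambda\xi$.
   - With probability $\min\{1,\frac{q_+}{\lambda(1+|\xi|)}\}$, replace $v$ by $v-\frac{2q}{\|g\|^2+\lambda^2}\,g$.
3. Return $y$.

The online algorithm maintains two points. A *landmark* is close to the mode in Euclidean distance. An *anchor* is a point where the component gradients are, in mean square, close to their values at the mode.

**Algorithm 2 (Online sampler).** At epoch $t$:

1. Advance the background computations of Section 5.5. They supply a landmark $p_t$, an anchor $a$, and $\nabla F_t(a)$.
2. Use the stochastic gradient $\nabla F_t(a)+w_k^{-1}(\nabla f_k(x)-\nabla f_k(a))$. Here $k$ is drawn with probability $w_k$, where $w_0=\frac c{t+c}$ and $w_1=\dots=w_t=\frac1{t+c}$.
3. Starting from $p_t$, find a center $z$ for $\pi_t$ by Lemma 5.5 followed by Lemma 5.2.
4. Draw a Gaussian point around $z$. Run Algorithm 1 on $F_t$ plus a quadratic penalty centered at $z$, decreasing the penalty to zero as in Lemma 5.9. Output the final point.

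### 2.3 Results in the online setting

**Theorem 2.1 (Online sampling).** *Let $f_0,\dots,f_T$ be convex and satisfy Assumptions 1–3. Algorithm 2 outputs $\varepsilon$-approximate independent samples (Definition 5.1) from $\pi_1,\dots,\pi_T$. In every epoch of every run it makes at most*
$$O\big(K(\Delta+d)\log(1/\varepsilon)+K\log^3(K/\varepsilon)\big)$$
*gradient evaluations. It does not need to know $T$, and $T=\infty$ is allowed.*

**Theorem 2.2 (Hardness).** *There are universal constants $c_0,\varepsilon_0>0$ with the following property. Suppose $\varepsilon\le\varepsilon_0$, $T\ge K\Delta/\varepsilon^2$, and*
$$c_0\log(K\Delta/\varepsilon)\le d\le\min\{K,\Delta\}/c_0 .$$
*Consider a randomized algorithm that makes at most $Q$ gradient evaluations per epoch. Suppose it has TV error at most $\varepsilon$ at every epoch, on every convex sequence satisfying Assumptions 1–3 with $L_0=L$ and $x^0=x_0^\star$. Then $Q=\Omega(K\Delta\log(1/\varepsilon))$.*

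The lower bound does not require independent outputs, and it allows unlimited computation and memory.

**Corollary 2.3.** *In the range of Theorem 2.2, if also $\Delta\ge\log^3(K/\varepsilon)$, the optimal per-epoch budget is $\Theta(L^2C^2\mathfrak D^2\log(1/\varepsilon))$.*

A drift $\Delta$ of order at least $d$ is natural for random data. For example, take $f_k(x)=\frac12\|x-z_k\|^2$ with independent standard Gaussians $z_k$. Then $(t+1)\mathbb E\|x_t^\star-x_{2t}^\star\|^2=\frac{t}{2t+1}d$.

Theorem 2.1 also applies to Bayesian logistic regression, for which [LMV19] verify the assumptions. There, $T$ enters only through their bounds on $C$ and $\mathfrak D$.

## 3 Related work

**Online sampling.** Narayanan and Rakhlin [NR17] track a changing log-concave law with a Dikin walk, whose steps evaluate all of $F_t$. To our knowledge, [LMV19] gives the best bound previously stated for Problem 1.1 under Assumptions 1–3.

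**High-accuracy sampling.** Finite-sum samplers [LST21, CCDR26] have polylogarithmic dependence on $1/\varepsilon$, but read every component. Recent exact-gradient samplers [LL26, CCLZ26] would pay $t+1$ evaluations for each query.

The closest result is Theorem 3.4 of Chen, Chewi, Daskalakis and Rakhlin [CCDR26], which gives high accuracy from light-tailed stochastic gradients. It does not treat the online problem. Its row in Table 1 is our substitution of the Poincaré bound $O(K)$ and the squared noise scale $K+\Delta$. Without a warm start, that bound is multiplied by the logarithm of the initial $\chi^2$-divergence.

| Algorithm | Evaluations per epoch |
|---|---|
| Dikin walk [NR17], or a finite-sum sampler rerun at each epoch | at least linear in $t$ |
| Online SAGA-LD [LMV19] | $\widetilde O(d(K+\Delta)^2\varepsilon^{-6}\log^8T)$ |
| [CCDR26], if given a warm start and control variates | $K(K+\Delta)\operatorname{polylog}((K+\Delta)/\varepsilon)$ |
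| **Theorem 2.1** | $O(K(d+\Delta)\log(1/\varepsilon)+K\log^3(K/\varepsilon))$ |
| **Any algorithm, in the range of Theorem 2.2** | $\Omega(K\Delta\log(1/\varepsilon))$ |

*Table 1. Always $d\le K$, and $K/d$ can be arbitrarily large.*

**Lower bounds.** The bounds of [CBL22, CCDR26, OW26] concern a black-box noisy oracle for one target. For light-tailed noise of scale $\sigma$ and a $1$-strongly convex potential, [CCDR26] give separate bounds of order $\sigma^2$ and $\sigma\operatorname{polylog}(1/\varepsilon)$. In Theorem 2.2 the variance and the logarithm multiply. In addition, the algorithm may query one component repeatedly and may precompute during earlier epochs. Viewing the output law as a polynomial and continuing it to the complex plane is an idea from the study of Bernoulli factories [NP05].

**Techniques.** Several of our ingredients are borrowed.

- Anchored gradients come from SVRG [JZ13].
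- That subsampling preserves the target of a piecewise deterministic sampler is known from [BFR19]. Our jump rule is the factorized process of [MRZ20, §3.3], with their parameter $\varepsilon_k$ set to $\|g_k\|/\lambda$.
- The spectral gap argument is in the spirit of the space-time and flow Poincaré inequalities of [CLW23, EGHLM25].
- The annealing is a form of Gaussian cooling [CV18, KV25].
- Lemma 5.4 adapts the analysis of [DMM19], and Lemma 5.5 uses the majority trick of [NY83].

## 4 Proof overview

Rescale space so that $F_t$ is $1$-smooth. Then $\pi_t$ has radius $\sqrt K$, and the mode drifts by $O(\sqrt\Delta)$. Put $S=d+\Delta$.

**Bounding the variance (Lemma 5.3).** Anchoring at a landmark would give variance of order $K+\Delta$. We instead anchor at an approximate minimizer, which we refresh whenever $t$ grows by a factor of about $1+1/K$. This gives variance $O(S)$ on the bulk of $\pi_t$.

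**Locating the target (Lemma 5.5).** Without strong convexity, a small function value does not place a point within $O(\sqrt K)$ of the mode. We therefore locate the target by Langevin dynamics. Three runs with one change of anchor suffice, which avoids a factor $\log(\Delta/K)$.

**Bounding the relaxation time and the TV error (Lemmas 5.7–5.9).** For a target with Poincaré constant $\kappa$, a flight of duration about $\sqrt\kappa$ with $\lambda\approx\sqrt\kappa S$ contracts the $\chi^2$-divergence by a constant factor. It costs about $\kappa S$ queries. Our annealing path has $\kappa_j\approx K/j^2$, so the total cost is about $\sum_jKSj^{-2}\log(j/\varepsilon)=O(KS\ell)$.

**Removing the horizon (Section 5.5).** A background computation begun at epoch $s$ is given failure probability $\varepsilon/(10s^2)$. The resulting factor $\log s$ is absorbed, because the work is spread over a number of epochs proportional to $s$.

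**Hardness (Section 6).** We hide a ridge of length about $\sqrt K$ in a random direction. Each component perturbs its slope by a random sign times about $\sqrt\Delta$. A single linear function then moves the target onto the ridge.

## 5 Proof of online theorem (Theorem 2.1)

We use the notion of independence from [LMV19].

**Definition 5.1.** Random points $(X^t)$ are *$\varepsilon$-approximate independent samples* from $(\pi_t)$ if they can be coupled with independent $Y^t\sim\pi_t$ so that $\mathbb P(X^t\ne Y^t)\le\varepsilon$ for each $t$.

Sections 5.1–5.4 concern a single target. A *family* is a finite collection of convex $1$-smooth functions $h_k$, together with a distribution on $k$. We write $U=\mathbb E_kh_k$ and $\pi\propto e^{-U}$. We fix a minimizer $y^\star$ of $U$ and put $U^\star=U(y^\star)$. A *query* evaluates one $\nabla h_k$. In these sections $K$ and $S$ denote arbitrary numbers that are at least $d$.

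### 5.1 Bounding the variance of the stochastic gradient

Define a pseudometric by $\rho(y,y')^2=\mathbb E_k\|\nabla h_k(y)-\nabla h_k(y')\|^2$. Every convex $1$-smooth $h$ satisfies
$$\|\nabla h(y)-\nabla h(y')\|^2\le2\big(h(y)-h(y')-\langle\nabla h(y'),y-y'\rangle\big).$$
Smoothness and the average of this inequality over $k$ give
$$\rho(y,y')\le\|y-y'\|,\qquad\rho(y,y^\star)^2\le2(U(y)-U^\star).\tag{1}$$

The family *anchored at $a$* is $h_k^a(y)=h_k(y)+\langle\nabla U(a)-\nabla h_k(a),y\rangle$. It has the same $U$ and the same $\rho$. Once $\nabla U(a)$ is known, a query to it costs two original queries. The vector $\nabla h_k^a(y^\star)$ is $\nabla h_k(y^\star)-\nabla h_k(a)$ minus its mean. Hence
$$\mathbb E_k\|\nabla h_k^a(y^\star)\|^2\le\rho(a,y^\star)^2,\qquad\max_k\|\nabla h_k^a(y^\star)\|\le2\|a-y^\star\|.\tag{2}$$

**Lemma 5.2.** *Let $R\ge1$ and $\sigma^2=\mathbb E_k\|\nabla h_k(y^\star)\|^2$. Suppose we are given a ball $\mathcal B\ni y^\star$ of diameter at most $R$, on which $\|\nabla h_k\|\le R$ for all $k$. Then $O(R^2\log(2/\delta))$ queries find $z\in\mathcal B$ such that $U(z)-U^\star\le\sigma^2/6+1$ with probability at least $1-\delta$.*

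*Proof.* Run $n$ steps of stochastic gradient descent with step size $1/16$, projected onto $\mathcal B$. Let $y_i$ be the iterates and $g_i$ the stochastic gradients. Put
$$E_i=U(y_i)-U^\star,\qquad W_i=\langle g_i,y_i-y^\star\rangle-\|g_i\|^2/32.$$
Since $\|y_{i+1}-y^\star\|^2\le\|y_i-y^\star\|^2-W_i/8$, we have $\sum_iW_i\le8R^2$.

Let $\mathbb E_i$ denote expectation given the past. By (1), $\mathbb E_i\|g_i\|^2\le2\sigma^2+4E_i$. Also $|W_i|\le2R\|g_i\|\le2R^2$. Take $\theta=1/(128R^2)$. Convexity and the bound $e^{-x}\le1-x+x^2$ on $[-1,1]$ give
$$\mathbb E_ie^{-\theta W_i}\le\exp\big(-\theta(E_i-\tfrac1{16}\mathbb E_i\|g_i\|^2)\big)\le\exp\big(-\theta(\tfrac34E_i-\tfrac18\sigma^2)\big).$$
Apply Markov's inequality to the resulting supermartingale. With probability at least $1-\delta$,
$$\sum_i\big(\tfrac34E_i-\tfrac18\sigma^2\big)\le8R^2+128R^2\log(1/\delta).$$
Return the average iterate, with $n=O(R^2\log(2/\delta))$. ∎

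**Lemma 5.3 (Finding an anchor).** *Suppose the family has $n$ members, and we are given $p$ with $\|p-y^\star\|\le R$, where $R\ge1$. For any integer $m\ge1$, $O(m(n+R^2\log(2m/\delta)))$ queries find a point $a$ within $R$ of $p$ such that $\rho(a,y^\star)^2\le3^{-m}R^2+3$ with probability at least $1-\delta$.*

*Proof.* Start with $a=p$. Compute $\nabla U(a)$ and apply Lemma 5.2 to the anchored family on the ball of radius $R$ around $p$, with failure probability $\delta/m$. On that ball, $\|\nabla h_k^a(y)\|\le\|y-a\|+\|a-y^\star\|\le4R$. By (1) and (2), the output $a'$ satisfies $\rho(a',y^\star)^2\le\rho(a,y^\star)^2/3+2$. Replace $a$ by $a'$, and do this $m$ times. ∎

### 5.2 Bounding the distance to the mode

In this section we assume $\mathbb E_\pi\|y-y^\star\|^2\le K$. Let $c_1$ be the constant of Lemma A.1, and let $c_2=1/(4c_1+4)$.

**Lemma 5.4.** *Suppose we can draw random vectors $g(y)$ with*
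$$\mathbb Eg(y)=\nabla U(y)+e,\qquad\mathbb E\|g(y)\|^2\le\sigma^2+6(U(y)-U^\star),$$
*where $e$ is fixed, $\|e\|\le c_2/\sqrt K$, and $\sigma^2\ge d$. Suppose we have a point within $R\ge\sqrt K$ of $y^\star$. Then $n$ draws produce a point whose law $\mu$ satisfies*
$$\operatorname{KL}(\mu\|\pi)\le1+O\big(R\sigma/\sqrt n+R^2/n\big).$$

*Proof.* Fix $\eta\le1/24$, and let $\mu_0'$ be the point mass at the start. Let $\mu_i=\mu_{i-1}'*N(0,2\eta I)$, and let $\mu_i'$ be the law of $Y-\eta g(Y)$ for $Y\sim\mu_i$. Put $E_i=\operatorname{KL}(\mu_i\|\pi)$ and $\mathcal H(\mu)=\int\mu\log\mu$. Let $W_2$ denote the 2-Wasserstein distance. The heat-flow inequality [DMM19, Lemma 5], valid for laws with finite second moment, states that
$$2\eta\big(\mathcal H(\mu_i)-\mathcal H(\pi)\big)\le W_2^2(\mu_{i-1}',\pi)-W_2^2(\mu_i,\pi).$$
Let $(Y,Y')$ be an optimal coupling of $\mu_i$ and $\pi$. Expanding $\mathbb E\|Y-\eta g(Y)-Y'\|^2$ and using convexity gives
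$$2\eta(\mathbb E_{\mu_i}U-\mathbb E_\pi U)\le W_2^2(\mu_i,\pi)-W_2^2(\mu_i',\pi)+2\eta\|e\|\,\mathbb E\|Y-Y'\|+\eta^2\mathbb E\|g(Y)\|^2.$$
By Lemma A.1(c), the last two terms are at most $\frac\eta2(1+E_i)$ and $13\eta^2\sigma^2+\frac\eta2E_i$, respectively. Adding the two displays yields
$$\eta E_i\le W_2^2(\mu_{i-1}',\pi)-W_2^2(\mu_i',\pi)+\eta/2+13\eta^2\sigma^2.$$
Now $W_2^2(\mu_0',\pi)\le4R^2$, and KL is convex. So $\mu=\frac1n\sum_{i=1}^n\mu_i$ has divergence at most $\frac12+\frac{4R^2}{\eta n}+13\eta\sigma^2$. Take $\eta=\min\{1/24,R/(\sigma\sqrt n)\}$. ∎

**Lemma 5.5 (Locating the target).** *Let $A\ge1$. Suppose $\mathbb E_k\|\nabla h_k(y^\star)\|^2\le S$, and we are given $p$ with $\|p-y^\star\|^2\le A(K+S)$. Then $O_A(KS\log(2/\delta))$ queries find a point within $c_\star\sqrt K$ of $y^\star$ with probability at least $1-\delta$. The constant $c_\star=900c_1$ does not depend on $A$.*

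*Proof.* Each run of Lemma 5.4 below has $n=\lceil A'KS\rceil$ steps, where $A'$ is large in terms of $A$. The first run starts at $p$ and uses $g=\nabla h_k$, for which $\sigma^2=2S$ is valid by (1). If $S\le K$, its output has divergence at most $2$, and we stop.

Otherwise put $r=\sqrt{S/K}>1$. The first output $y_1$ has divergence $O_A(r)$. By Lemma A.1(c) and Markov's inequality, $U(y_1)-U^\star=O_A(d+r)$ with probability $0.99$. In that case $\mathbb E_k\|\nabla h_k(y_1)\|^2=O_A(S)$. So the average $\bar g$ of $O_A(KS)$ stochastic gradients at $y_1$ is within $c_2/\sqrt K$ of $\nabla U(y_1)$ with probability $0.99$.

Fix such $y_1$ and $\bar g$, and from now on use
$$g(y)=\nabla h_k(y)-\nabla h_k(y_1)+\bar g.$$
By (1) and (2), this satisfies the hypotheses of Lemma 5.4 with $\sigma^2=O_A(K+r)$.

A second run from $p$ has divergence $O_A(\sqrt{(K+r)/K})$. Its output is therefore within $O_A(\sqrt{K+r})$ of $y^\star$ with probability $0.99$. Start a third run there. Now both $R^2$ and $\sigma^2$ are $O_A(K+r)$, while $\sqrt n\ge\sqrt{A'}Kr\ge\sqrt{A'}(K+r)/2$. So the third output has divergence at most $2$.

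In both cases, Lemma A.1(c) places the final point within $300c_1\sqrt K$ of $y^\star$ with overall probability at least $0.96$. Generate $O(\log(2/\delta))$ independent candidates in this way. With probability $1-\delta$, more than half of them are this close to $y^\star$. Return any candidate that has more than half of the candidates within $600c_1\sqrt K$ of it. It is within $900c_1\sqrt K$ of $y^\star$. ∎

### 5.3 Bounding the relaxation time

Let $V$ be convex, with $\nabla V=\mathbb E_kg_k$ for finitely many Lipschitz fields $g_k$. Suppose $\nu\propto e^{-V}$ has Poincaré constant at most $\kappa$, meaning that $\operatorname{Var}_\nu f\le\kappa\,\mathbb E_\nu\|\nabla f\|^2$ for all smooth $f$. Put $\gamma=N(0,I_d)$ and
$$\Gamma(y)=\mathbb E_k\|g_k(y)\|^2,\qquad\bar\lambda(y)=\max\{\lambda,\sqrt\kappa\,\Gamma(y)\}.$$
In this section $t$ denotes continuous time.

We first analyze an *ideal process* $(Y_t,v_t)$. Between jumps it moves by $\dot y=v$. For an index $k$ and $\xi\in\mathbb R$, let
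$$q=\langle v,g_k(y)\rangle+\bar\lambda(y)\xi,\qquad(v',\xi')=(v,\xi)-\frac{2q}{\|g_k\|^2+\bar\lambda^2}\,(g_k,\bar\lambda).$$
The velocity jumps to $v'$ with intensity $q_+$ relative to the law of $k$ and an independent $\xi\sim N(0,1)$.

**Lemma 5.6.** *Started from $\nu\otimes\gamma$, the ideal process is non-explosive and stationary.*

*Proof.* Let $r(y,v)=\mathbb E_{k,\xi}q_+$ be the total jump rate. For nonnegative $\phi$, define
$$\mathsf J\phi(y,v)=\mathbb E_{k,\xi}[q_+\phi(y,v')],\qquad\mathsf M_t\phi(y,v)=e^{-\int_0^tr(y+sv,v)ds}\phi(y+tv,v),$$
and $\Theta\phi(y,v)=\phi(y,-v)$. Adjoints are taken with respect to $\nu\otimes\gamma$.

The map $(v,\xi)\mapsto(-v',-\xi')$ is an orthogonal involution that preserves $q$. Hence $\mathsf J^*=\Theta\mathsf J\Theta$. By the symmetry of $\xi$, we have $r(y,v)-r(y,-v)=\langle v,\nabla V(y)\rangle$. Integrating this along a segment gives $\mathsf M_t^*=\Theta\mathsf M_t\Theta$.

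The transition operator $\mathsf P_t$ of the process, killed at explosion, is a sum of integrals of products $\mathsf M_{t_0}\mathsf J\mathsf M_{t_1}\cdots\mathsf J\mathsf M_{t_n}$ over $t_0+\dots+t_n=t$. Thus $\mathsf P_t^*=\Theta\mathsf P_t\Theta$, and $\mathsf P_t^*1\le1$. In other words, the law at time $t$ is dominated by $\nu\otimes\gamma$. The expected number of jumps by time $t$ is therefore at most $t\,\mathbb E_{\nu\otimes\gamma}r<\infty$. So no mass is lost, and the domination is an equality. ∎

Let $P$ be the kernel of Algorithm 1, with the ideal process used in step 2.

**Lemma 5.7 (Spectral gap).** *For every law $\mu$, $\ \chi^2(\mu P\|\nu)\le(1-\frac1{576})\chi^2(\mu\|\nu)$.*

*Proof.* Write $\|\cdot\|_2$ for the $L^2$ norm under stationarity, and let $\mathcal Au=\operatorname{tr}\nabla^2u-\langle\nabla V,\nabla u\rangle$. Take $u\in C_c^\infty$ and $f=-\mathcal Au$. By Lemma A.2,
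$$\|\nabla u\|_2\le\sqrt\kappa\|f\|_2,\qquad\|\nabla^2u\|_2\le\|f\|_2.$$
Apply the generator $\mathcal G$ of the ideal process to $\phi(y,v)=\langle\nabla u(y),v\rangle$. This gives
$$\mathcal G\phi=-f+\big(v^\top\nabla^2u\,v-\operatorname{tr}\nabla^2u\big)-\mathbb E_k\big[(\psi_k-1)\langle g_k,\nabla u\rangle\big],\qquad\psi_k=\frac{2\,\mathbb E_\xi q_+^2}{\|g_k\|^2+\bar\lambda^2}.\tag{3}$$

Given $y$ and $k$, the variable $q$ is a centered Gaussian with variance $\|g_k\|^2+\bar\lambda^2$. So $\mathbb E_v\psi_k=1$, and $\mathbb E_v\mathcal G\phi=-f$. The Gaussian Poincaré inequality and Jensen's inequality give
$$\operatorname{Var}_v\psi_k\le\|g_k\|^2\,\frac{16\,\mathbb E_{v,\xi}q_+^2}{(\|g_k\|^2+\bar\lambda^2)^2}\le\frac{8\|g_k\|^2}{\bar\lambda^2}.$$
By Minkowski's inequality, the last term of (3) has $L^2(\gamma)$ norm at most
$$\sqrt8\,\Gamma(y)\|\nabla u(y)\|/\bar\lambda(y)\le\sqrt{8/\kappa}\,\|\nabla u(y)\|.$$
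The middle term of (3) has $L^2$ norm $\sqrt2\|\nabla^2u\|_2$. Hence $\|\mathcal G\phi\|_2\le(1+\sqrt2+\sqrt8)\|f\|_2\le6\|f\|_2$.

Run the stationary process for time $\tau=2\sqrt\kappa$. The jumps of $\phi$ along the path have finite expected total size, so $\phi(Y_t,v_t)-\int_0^t\mathcal G\phi\,ds$ is a martingale. Multiply it by the bounded variable $f(Y_0)$. We have
$$\mathbb E[f(Y_0)\phi(Y_0,v_0)]=0,\qquad\mathbb E[f(Y_t)\,\mathcal G\phi(Y_t,v_t)]=-\|f\|_2^2.$$
It follows that
$$\begin{aligned}\tau\|f\|_2^2&=-\mathbb E[f(Y_0)\phi(Y_\tau,v_\tau)]+\int_0^\tau\mathbb E\big[(f(Y_0)-f(Y_t))\,\mathcal G\phi(Y_t,v_t)\big]dt\\&\le\sqrt\kappa\|f\|_2^2+6\|f\|_2\int_0^\tau\|f(Y_0)-f(Y_t)\|_2\,dt.\end{aligned}$$
By Cauchy–Schwarz, $\frac1\tau\int_0^\tau\|f(Y_0)-f(Y_t)\|_2^2\,dt\ge\|f\|_2^2/144$.

Write $P=(I+P_0)/2$. The last inequality says that $\langle f,P_0f\rangle\le(1-\frac1{288})\|f\|_2^2$. Since $P_0$ is a contraction, $\|Pf\|_2^2\le(1-\frac1{576})\|f\|_2^2$. By Lemma A.2, this extends to every mean-zero $f\in L^2(\nu)$. The adjoint of $P$ has the same norm on that space, which proves the claim. ∎

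### 5.4 Bounding the TV error

Call a triple $(y,v,k)$ *bad* if $\sqrt\kappa\,\Gamma(y)>\lambda$ or $|\langle v,g_k(y)\rangle|>\lambda$. Let $p_{\rm bad}$ be the probability of this event when $(y,v)\sim\nu\otimes\gamma$ and $k$ is independent.

**Lemma 5.8.** *Suppose $\kappa,\lambda\ge1$, $\ \kappa\,\mathbb E_\nu\Gamma^2\le\lambda^2$, and $1+\chi^2(\mu\|\nu)\le e^\beta$. After $m$ steps of Algorithm 1 from $\mu$, the TV distance to $\nu$ is at most*
$$e^{\beta/2}\Big(e^{-m/1152}+\big(12m\lambda\sqrt{\kappa\,p_{\rm bad}}\big)^{1/2}\Big).$$

*Proof.* The first term bounds the error of the ideal chain, by Lemma 5.7. At a triple that is not bad, Algorithm 1 and the ideal process have the same jumps and the same intensities. Couple them using the same coins, initial velocities and durations, and couple the jumps maximally. While they agree, they separate at rate at most
$$\mathbb E_k\big[(|\langle v,g_k\rangle|+3\bar\lambda)\mathbf 1_{\rm bad}\big].$$
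Under stationarity, $\mathbb E\langle v,g_k\rangle^2\le\lambda^2$ and $\mathbb E\bar\lambda^2\le2\lambda^2$. So the mean of this rate is at most $6\lambda\sqrt{p_{\rm bad}}$. The total duration is at most $2m\sqrt\kappa$. Started from $\nu$, the two chains therefore separate with probability at most $12m\lambda\sqrt{\kappa\,p_{\rm bad}}$. Cauchy–Schwarz transfers this bound to the start $\mu$ and gives the second term. ∎

**Lemma 5.9 (Annealing).** *Suppose a family and a given point $z$ satisfy*
$$\mathbb E_\pi\|y-y^\star\|^2\le K,\qquad\mathbb E_k\|\nabla h_k(y^\star)\|^2\le S,\qquad\max_k\|\nabla h_k(y^\star)\|^2\le K+S,$$
$$\|z-y^\star\|^2\le K,\qquad U(z)-U^\star\le S.$$
*Then at most $O(KS\ell+K\Lambda^3)$ queries produce a point whose law is within TV distance $\varepsilon$ of $\pi$.*

*Proof.* Let $J=\lceil\sqrt K\rceil$. For $0\le j\le J$, put
$$\alpha_j=j^2/J^2,\qquad U_j(y)=U(y)+\tfrac{\alpha_j}2\|y-z\|^2,\qquad\nu_j\propto e^{-U_j}.$$
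By Lemma A.1(d), we may take $\kappa_0=c_1K$ and $\kappa_j=J^2/j^2$ for $j\ge1$. Start from $\nu_{J+1}:=N(z,I/3)$. For $j=J,\dots,0$, run $m_j$ steps of Algorithm 1 with $g_k(y)=\nabla h_k(y)+\alpha_j(y-z)$ and parameters $\kappa_j,\lambda_j$, where
$$\beta_j=36+\log\frac{4(j+1)^2}\varepsilon+3\min\{K,S\}\mathbf 1_{j=J},\qquad b_j=\beta_j+\log(KS),\qquad m_j=\lceil3000\beta_j\rceil,$$
$$\lambda_j=M^2\Big[\sqrt{\kappa_j}(S+b_j)+\sqrt{b_j(K+S)}+\sqrt K\,b_0^{3/2}\mathbf 1_{j=0}\Big].$$
Here $M$ is a large universal constant.

*Step 1: $1+\chi^2(\nu_{j+1}\|\nu_j)\le e^{\beta_j}$.* Let $\varphi(\alpha)=\log\int e^{-U-\alpha\|y-z\|^2/2}$, and write $\mathbb E_\alpha$ for expectation under the corresponding law. Since $\varphi$ is convex, $\mathbb E_\alpha\|y-z\|^2$ is nonincreasing in $\alpha$, so it is at most $4K$. The Poincaré inequality gives $\varphi''(\alpha)=\frac14\operatorname{Var}_\alpha\|y-z\|^2\le4K/\alpha$. For $1\le j<J$ and $\delta=\alpha_{j+1}-\alpha_j$, it follows that
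$$\log\big(1+\chi^2(\nu_{j+1}\|\nu_j)\big)=\varphi(\alpha_j+2\delta)-2\varphi(\alpha_j+\delta)+\varphi(\alpha_j)\le4K\delta^2/\alpha_j\le36.$$
For $j=0$, Jensen's inequality gives $d\nu_1/d\nu_0\le e^2$.

For $j=J$, let $E=U(z)-U^\star$, so that $E\le\min\{K,S\}$. Smoothness and $\|\nabla U(z)\|^2\le2E$ give $U(y)-U^\star\le2E+\|y-z\|^2$. Therefore
$$d\nu_{J+1}/d\nu_J\le3^{d/2}e^{-\|y-z\|^2}e^{U(y)-U^\star}\le e^{3\min\{K,S\}}.$$

*Step 2: the error at level $j$.* By (1) and $\alpha_j\le1$,
$$\Gamma(y)\le3S+6(U_j(y)-U^\star),\qquad\|g_k(y)\|\le2\sqrt{K+S}+2\|y-z\|.$$
Also $\min U_j\le U(z)\le U^\star+S$. Lemma A.1(a) now gives $\mathbb E_{\nu_j}\Gamma^2=O(S^2)$, so Lemma 5.8 applies.

By Lemma A.1(a), (b) and the Gaussian tail bound, the following all hold outside an event of probability $5e^{-Mb_j}$:

- $U_j(y)-U^\star\le S+2d+2Mb_j$;
- $|\langle v,g_k\rangle|\le\sqrt{2Mb_j}\,\|g_k\|$;
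- if $j=0$, then $\|y-y^\star\|\le c_1\sqrt K\,Mb_0$.

For $j\ge1$ we also have $\|y-z\|^2\le2\kappa_j(U_j(y)-U^\star)$. Outside that event, both $\sqrt{\kappa_j}\,\Gamma$ and $|\langle v,g_k\rangle|$ are therefore $O(M^{-1/2}\lambda_j)$. So $p_{\rm bad}\le5e^{-Mb_j}$ for large $M$.

We have $m_j\lambda_j\sqrt{\kappa_j}\le M^2e^{O(b_j)}$. For large $M$, Lemma 5.8 then shows that level $j$ maps $\nu_{j+1}$ to within $e^{-\beta_j}$ of $\nu_j$. Markov kernels contract TV distance, so the total error is at most $\sum_je^{-\beta_j}\le\varepsilon/2$.

*Step 3: the cost.* The number of queries is dominated by a Poisson variable with mean $O(\sum_j\beta_j\lambda_j\sqrt{\kappa_j})$. Put $b=\Lambda+\log S$. For $j<J$ we have $b_j\lesssim b$, and
$$\sum_{j<J}\beta_j\kappa_j\lesssim K\ell,\qquad\sum_{j<J}\beta_j\sqrt{\kappa_j}\lesssim\sqrt K\,\Lambda\log(2K).$$
These levels contribute at most a constant times
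$$K\ell(S+b^{3/2})+(K+\sqrt{KS})\sqrt b\,\Lambda\log(2K)\lesssim KS\ell+Kb^3.$$
Here we used $\sqrt{KS}\,x\le KS+x^2$ and $\log^2(2K)\lesssim K$. Level $J$ contributes $O((\min\{K,S\}+\Lambda)(K+S+\Lambda))$.

Since $b^3\lesssim\Lambda^3+S$ and $\Lambda\lesssim K\ell$, the mean is $O(KS\ell+K\Lambda^3)$. Halt if the number of queries exceeds a large constant multiple of this bound. By the Poisson tail bound, halting adds at most $\varepsilon/2$ to the error. ∎

### 5.5 Setting the schedule; proof of main theorem

*Proof of Theorem 2.1.* Increase $C$ so that $K$ is an integer, and put $S=d+\Delta$.

At epoch $t$ we use the coordinate $y=\sqrt{L(t+c)}\,x$ and the family $h_k(y)=f_k(x)/w_k$, with the weights of Algorithm 2. These functions are $1$-smooth, their mean is $F_t$, and $\mathbb E_{\pi_t}\|y-y^\star\|^2\le K$. In terms of $x$, the norm and the pseudometric at epoch $t$ are
$$\|x\|_t^2=L(t+c)\|x\|^2,\qquad\rho_t(x,x')^2=\sum_{k=0}^t\frac{\|\nabla f_k(x)-\nabla f_k(x')\|^2}{L_k},$$
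where $L_k=L$ for $k\ge1$. Suppose $1\le s\le t\le4s$ or $(s,t)=(0,1)$. At most two uses of Assumption 3 give
$$\|\cdot\|_t\le2\|\cdot\|_s,\qquad\|x_s^\star-x_t^\star\|_t\le4\sqrt\Delta.\tag{4}$$
Let $R=2c_\star\sqrt K+6\sqrt\Delta$ and $\delta_s=\varepsilon/(10s^2)$.

**The schedule.** Set $p_1=x^0$. For $s=1,2,4,\dots$, apply Lemma 5.5 to the anchored family of epoch $s$, with start $p_s$ and failure probability $\delta_s$. Spread this work evenly over the epochs in $[s,2s)$. The result is the landmark $p_t$ for $t\in[2s,4s)$.

The anchor $a_s$ is the output of Lemma 5.3 for the family of epoch $s$, with start $p_s$, radius $R$, $m=\lceil\log_3(2K)\rceil$, and failure probability $\delta_s$. For $t\le K$, we compute and use $a_t$ within epoch $t$.

For later epochs, let $s_1=K$ and $s_{i+1}=s_i+\lfloor s_i/K\rfloor$. During $[s_i,s_{i+1})$, compute $a_{s_i}$ and then accumulate the vectors $\nabla f_k(a_{s_i})$ in order of $k$, catching up with the stream by the end of the window. Use this anchor during $[s_{i+1},s_{i+2})$, updating its gradient sum with one evaluation per epoch. The anchor $a_s$ used at epoch $t$ thus always satisfies
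$$s\le t\le4s,\qquad t-s\le2t/K.\tag{5}$$

**Induction.** We show that the hypotheses of each background computation hold as long as the earlier ones succeed. By (4), $\|p_t-x_t^\star\|_t\le R$. This is the hypothesis of Lemma 5.3. A successful anchor therefore satisfies
$$\|a_s-x_s^\star\|_s\le2R,\qquad\rho_s(a_s,x_s^\star)^2\le R^2/K+3.$$
Use smoothness for the functions that arrived after epoch $s$. By (5),
$$\rho_t(a_s,x_s^\star)^2\le R^2/K+3+\frac{t-s}{s+c}\,4R^2\le33R^2/K+3.$$
Together with (1) and (4), this gives $\rho_t(a_s,x_t^\star)^2\lesssim1+\Delta$ and $\|a_s-x_t^\star\|_t\lesssim R$. By (2), the anchored family of epoch $t$ satisfies
$$\mathbb E_k\|\nabla h_k^a(y^\star)\|^2\lesssim S,\qquad\max_k\|\nabla h_k^a(y^\star)\|^2\lesssim K+S.\tag{6}$$
So Lemma 5.5 applies with the same $K$, a constant multiple of $S$, and a universal $A$. Because $c_\star$ does not depend on these constants, they do not grow along the induction. All background computations succeed with probability at least $1-2\sum_s\delta_s\ge1-\varepsilon/3$.

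**Accuracy and independence.** The background computations never use the output samples. Condition on their randomness, and suppose they all succeed.

At epoch $t$, Lemma 5.5 finds a point within $c_\star\sqrt K$ of $y^\star$. Apply Lemma 5.2 on the ball of that radius around it, where the anchored gradients are $O(R)$ by (6). This gives $z$ with $\|z-y^\star\|^2\lesssim K$ and $U(z)-U^\star\lesssim S$. Lemma 5.9 then applies with constant multiples of $K$ and $S$. Give each of these three calls fresh randomness and error $\varepsilon/6$. The conditional law of the output $X^t$ is then within $\varepsilon/2$ of $\pi_t$.

For every value of the background randomness, the outputs are conditionally independent. Couple each $X^t$ maximally with $Y^t\sim\pi_t$, independently over $t$. The conditional law of $(Y^t)$ is always $\bigotimes_t\pi_t$, so the $Y^t$ are independent. Moreover, $\mathbb P(X^t\ne Y^t)\le\varepsilon/3+\varepsilon/2<\varepsilon$.

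**Number of gradient evaluations.** The three calls cost $O(KS\ell+K\Lambda^3)$. The landmark begun at epoch $s$ costs $O(KS\log(2/\delta_s)/s)=O(KS\ell)$ per epoch.

The anchor $a_s$ and its gradient sum cost $O(\log(2K)[s+R^2(\Lambda+\log s)])$ in total. This work is spread over at least $\max\{1,s/(2K)\}$ epochs. Its cost per epoch is therefore
$$O(R^2\Lambda\log(2K))=O(K\Lambda^2+K\Delta\ell).$$
Every routine has a fixed query budget, so these bounds also hold on runs where some routine fails. ∎

**Remark 5.10.** Suppose we only know that $\|x^0-x_0^\star\|\le R_0$. Apply Lemma 5.4 to $f_0$ with exact gradients, followed by the majority step of Lemma 5.5. At a one-time cost of $O(d(K+L_0R_0^2)\ell)$, this finds a point within $c_\star C/\sqrt c$ of $x_0^\star$ with probability $1-\varepsilon/6$. Such a start suffices for the proof above.

## 6 Proof of hardness theorem (Theorem 2.2)

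In this section, $o(1)$ denotes a quantity that tends to zero as $c_0\to\infty$, uniformly in the other parameters. Put
$$G=\sqrt{\Delta/2},\qquad D=\sqrt K/16,\qquad B=GD/4,\qquad N=\lceil B^2/\varepsilon^2\rceil\le T.$$
We show that $Q=\Omega(B^2\log(1/\varepsilon))$ by considering epoch $N$.

### 6.1 A hidden ridge

Let $v$ be a unit vector, and let $b_-=G/4$ and $b_+=G/2$. Define
$$h_\pm(y)=\max_{\|\zeta\|\le G}\Big\{\langle\zeta,y\rangle-\tfrac12\|\zeta\|^2-(D+\tfrac G4)(\langle\zeta,v\rangle-b_\pm)_+\Big\}+\tfrac12(\|y\|-D-G)_+^2.$$
The first term is the conjugate of a $1$-strongly convex function, and its gradient is the maximizing $\zeta$. So $h_\pm$ are convex and $2$-smooth, with minimum $h_\pm(0)=0$. Let
$$U_0=\tfrac12(h_++h_-)-\tfrac{3G}8\langle v,y\rangle,\qquad H=(h_+-h_-)/B,$$
with both functions shifted by constants so that they vanish at $Gv/2$.

Write $y=(G/2+w)v+u$ with $u\perp v$. Let $r(y)$ be the distance from $y$ to the segment $\{u=0,\ 0\le w\le D\}$. Call $\{r\le G/8\}$ the *tube*.

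**Lemma 6.1.** *For large $c_0$, the following hold.*

1. *If $\langle v,y\rangle\le\|y\|/4$, then $\nabla h_\pm(y)=\nabla h_\circ(y)$, where $h_\circ$ depends on neither $v$ nor the sign.*
2. *$\|y\|^2\le16D^2+32h_\pm(y)$ for all $y$.*
3. *On the tube, $U_0=\frac12\|u\|^2+\frac14\operatorname{dist}(w,[0,D])^2$. There $H$ depends only on $w$, its derivative lies in $[0,1/D]$, and $H=w/D$ for $0\le w\le D$.*
4. *Everywhere, $U_0\ge\min\{r^2/4,\,rG/32\}$ and $|H|\le2+U_0/32$.*

*Proof.* (1) Define $h_\circ$ by deleting the penalty that involves $v$. Its maximizer is $\zeta=\min\{1,G/\|y\|\}y$. This has $\langle\zeta,v\rangle\le G/4$, so it incurs no penalty and is also the maximizer for $h_\pm$.

(2) If $\|y\|\ge2(D+G)$, the last term of $h_\pm$ is at least $\|y\|^2/8$. Otherwise $\|y\|\le4D$ or $\|y\|\le4G$. In the latter case, $\zeta=y/16$ gives $h_\pm(y)\ge\|y\|^2/32$.

(3) On the tube, the last term of $h_\pm$ vanishes and the constraint $\|\zeta\|\le G$ is inactive. Solving for $\zeta$ gives
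$$\nabla h_+=\big(G/2-(-w)_+\big)v+u,\qquad\nabla h_-=\big(G/4+(w-D)_+\big)v+u.$$
The claims follow by integration.

(4) On the tube, $U_0\ge r^2/4$. Outside it, convexity along the ray from the nearest point of the segment gives $U_0\ge rG/32$. Hence $r\le2\sqrt{U_0}+32U_0/G$. Since $\|\nabla H\|\le2G/B=8/D$, we get $|H|\le1+8r/D\le2+U_0/32$ for large $D$ and $G$. ∎

For real $\theta$ with $|\theta|\le8$, let $\nu_\theta\propto e^{-U_0-\theta H}$. Let $A=\{y:0\le w\le D/2\}$. For complex $\theta$, define
$$Z(\theta)=\mathbb E_{\nu_0}e^{-\theta H},\qquad Z_A(\theta)=\mathbb E_{\nu_0}[e^{-\theta H}\mathbf 1_A].$$

**Lemma 6.2.** *For large $c_0$, the functions $Z$ and $Z_A$ are holomorphic and $O(1)$ on $|\theta|<8$. The function $\theta\mapsto\nu_\theta(A)=Z_A(\theta)/Z(\theta)$ is $O(1)$-Lipschitz on $[0,3]$. There is a point $\theta_0$ with $|\theta_0-2\pi i|\le1/2$ such that $Z(\theta_0)=0$ and $|Z_A(\theta_0)|=\Omega(1)$.*

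*Proof.* For $|\theta|\le8$ we have $|e^{-\theta H}|\le e^{16+U_0/4}$. This is $\nu_0$-integrable by Lemma A.1(a), so both functions are holomorphic.

Split space into three parts.

- Outside the tube, $U_0\ge G^2/256$. This part contributes at most $e^{16}2^de^{-G^2/1024}=o(1)$.
- The part of the tube with $w\notin[0,D]$ contributes at most $\frac2D\int_0^\infty e^{8+8x/D-x^2/4}dx=o(1)$, by Lemma 6.1(3).
- The rest of the tube therefore has $\nu_0$-mass $1-o(1)$. Conditioned on it, $H$ is uniform on $[0,1]$.

Hence, uniformly on the disc,
$$Z(\theta)=\frac{1-e^{-\theta}}\theta+o(1),\qquad Z_A(\theta)=\frac{1-e^{-\theta/2}}\theta+o(1).$$
The Lipschitz bound follows from Cauchy's estimate, since $Z=\Omega(1)$ on $[0,3]$. On the disc $|\theta-2\pi i|\le1/2$, the first limit vanishes only at the center and the second has no zero. Rouché's theorem gives $\theta_0$. ∎

### 6.2 Verifying the assumptions

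Put $y=\sqrt{LN/2}\,x$. Given signs $s_0,\dots,s_{N-1}\in\{\pm1\}$, define
$$f_k(x)=\tfrac1Nh_{s_k}(y)\quad(k<N),\qquad f_N(x)=-\tfrac{3G}8\langle v,y\rangle.$$
If $T>N$, continue with $f_{N+1}=-f_N$ and $f_k(x)=\frac L2\|x\|^2$ for $k>N+1$. All these functions are convex and $L$-smooth. In the coordinate $y$,
$$\pi_N=\nu_{\hat\theta},\qquad\text{where }\ \hat\theta=\frac B{2N}\sum_{k<N}s_k.$$

**Lemma 6.3.** *If $\hat\theta\in[0,3]$ and $c_0$ is large, this sequence satisfies Assumptions 2 and 3 with $c=1$.*

*Proof.* For $t\ne N$, the origin is a minimizer of $F_t$. On the axis $u=0$, the $w$-derivative of $U_0+\hat\theta H$ is nonnegative at $w=0$ and at most $-\frac12+\frac3D<0$ at $w=-1$. So $F_N$ has a minimizer $y_N^\star$ with $u=0$ and $w\in[-1,0]$. Then $\|y_N^\star\|\le G/2$, so $\|x_N^\star\|^2\le\mathfrak D^2/(4N)$. This gives Assumption 3.

In the coordinate $y$, Assumption 2 asks for a second moment of at most $KN/(2(t+1))$. There are four cases.

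- For $t<N$, Lemma A.1(a) gives $\mathbb E_{\pi_t}F_t\le2d$. By Lemma 6.1(2), $\mathbb E_{\pi_t}\|y\|^2\le16D^2+\frac{64dN}{t+1}\le\frac{KN}{8(t+1)}$.
- For $t=N$, Lemma 6.1(4) gives $F_N-\min F_N\ge U_0+\hat\theta H\ge U_0/2-6$. By Lemma A.1(a), $\mathbb E_{\pi_N}U_0^2=O(d^2)$. So $\mathbb E_{\pi_N}r^2=O(d+d^2/G^2)=O(d)$. The second moment about $y_N^\star$ is thus at most $2(D+1)^2+O(d)\le K/8$.
- For $N<t\le2N+2$, $F_t$ is $F_{N-1}$ plus a nonnegative multiple of $\|y\|^2$. Its second moment is at most that of $\pi_{N-1}$, which is at most $K/8$.
- For $t>2N+2$, $F_t$ is $\frac{L(t+1)}2$-strongly convex in $x$. So $\mathbb E_{\pi_t}\|x\|^2\le\frac{2d}{L(t+1)}\le\frac{C^2}{t+1}$. ∎

### 6.3 Bounding the number of queries

*Proof of Theorem 2.2.* We may assume $Q\le K\Delta\log(1/\varepsilon)$. By truncation, we may also assume that the algorithm respects its budget on every input.

**Hiding the direction.** Modify the run by answering every query before epoch $N$ as though each $h_{s_k}$ were $h_\circ$. Queries during epoch $N$ are answered truthfully. The early queries of the modified run depend on neither $v$ nor the signs.

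For uniformly random $v$, a fixed point $y$ satisfies $\langle v,y\rangle>\|y\|/4$ with probability at most $e^{-d/32}$, by the standard bound on spherical caps. We have $QNe^{-d/32}\le\varepsilon$. So we can fix $v$ such that, with probability at least $1-\varepsilon$, no early query lies in this cone. By Lemma 6.1(1), the true and modified runs then agree, whatever the signs are.

**The output is a polynomial.** Draw the signs independently, with $\mathbb P(s_k=1)=\frac12+\theta/B$. Let $p(\theta)$ be the probability that the modified run outputs a point of $A$ at epoch $N$. That run reads at most $Q$ signs, which we may generate in the order in which they are read. Therefore
$$p(\theta)=\sum_{s\in\{\pm1\}^Q}a_s\prod_{i=1}^Q\Big(\frac12+\frac{s_i\theta}B\Big),\qquad0\le a_s\le1.$$
For complex $\theta$ with $|\theta|\le8$, this gives
$$|p(\theta)|\le\Big(\big|\tfrac12+\tfrac\theta B\big|+\big|\tfrac12-\tfrac\theta B\big|\Big)^Q\le\Big(1+\frac{4|\theta|^2}{B^2}\Big)^{Q/2}\le e^{128Q/B^2}.$$

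For real $\theta\in[1,2]$, we have $\mathbb E(\hat\theta-\theta)^2\le B^2/(4N)\le\varepsilon^2$. So $\hat\theta\in[0,3]$, and the sequence is valid, except with probability $\varepsilon^2$. The accuracy of the algorithm and the Lipschitz bound of Lemma 6.2 now give $|p(\theta)-\nu_\theta(A)|=O(\varepsilon)$.

**Continuing to the zero.** Let $\Phi=Zp-Z_A$. It is holomorphic on $|\theta|<8$, where $|\Phi|=O(e^{128Q/B^2})$. On $[1,2]$ we have $|\Phi|=O(\varepsilon)$. At the zero of $Z$ we have $|\Phi(\theta_0)|=|Z_A(\theta_0)|=\Omega(1)$.

We use the two-constants theorem [Ran95, §4.3]. It states that if $|\Phi|\le M_1$ on $[1,2]$ and $|\Phi|\le M_2$ on the disc, with $M_1\le M_2$, then $|\Phi(\theta_0)|\le M_1^\omega M_2^{1-\omega}$. Here $\omega$ is any lower bound on the harmonic measure of $[1,2]$ at $\theta_0$ in the slit disc. Since $\theta_0$ lies in a fixed compact subset of the slit disc, we may take $\omega>0$ to be universal. Hence
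$$1\lesssim\varepsilon^\omega e^{128Q/B^2}.$$
For $\varepsilon\le\varepsilon_0$, this gives $Q=\Omega(B^2\log(1/\varepsilon))=\Omega(K\Delta\log(1/\varepsilon))$. ∎

## 7 Discussion and future work

**Small drift or small dimension.** We have not shown that the terms $Kd\log(1/\varepsilon)$ and $K\log^3(K/\varepsilon)$ are necessary. The optimal cost remains open when they dominate, and when $d$ is too small to hide a direction.

**Amortized cost.** Theorem 2.2 concerns a budget that holds in every epoch, which is the guarantee given by Theorem 2.1. Its instance has one hard epoch, so it gives no lower bound on the cost averaged over epochs.

**Strongly convex targets.** The hard instance has a long flat direction, and our algorithm uses the worst-case Poincaré bound $O(K)$. Theorem 2.2 does not rule out smaller costs for well-conditioned targets.

## References

- [BFR19] J. Bierkens, P. Fearnhead, G. Roberts. The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. *Ann. Statist.*, 2019.
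- [BL76] H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- [Bob99] S. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.*, 1999.
- [Bor74] C. Borell. Convex measures on locally convex spaces. *Ark. Mat.*, 1974.
- [CBL22] N. Chatterji, P. Bartlett, P. Long. Oracle lower bounds for stochastic gradient sampling algorithms. *Bernoulli*, 2022.
- [CCDR26] F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.
- [CCLZ26] F. Chen, S. Chewi, J. Lu, M. Zhang. High-accuracy simulation of Picard HMC, part I: Gaussian cloud correction. arXiv:2609.38710.
- [CLW23] Y. Cao, J. Lu, L. Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Arch. Ration. Mech. Anal.*, 2023.
- [CV18] B. Cousins, S. Vempala. Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume. *SIAM J. Comput.*, 2018.
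- [DMM19] A. Durmus, S. Majewski, B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. *JMLR*, 2019.
- [EGHLM25] A. Eberle, A. Guillin, L. Hahn, F. Lörler, M. Michel. Convergence of non-reversible Markov processes via lifting and flow Poincaré inequality. arXiv:2503.04238.
- [JZ13] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.
- [KLS95] R. Kannan, L. Lovász, M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*, 1995.
- [KV25] Y. Kook, S. Vempala. Faster logconcave sampling from a cold start in high dimension. 2025.
- [LL26] J. Lu, Y. Luo. Windowed thinning and query complexity for the bouncy particle and Zigzag samplers. arXiv:2607.28413.
- [LMV19] H. Lee, O. Mangoubi, N. Vishnoi. Online sampling from log-concave distributions. *NeurIPS*, 2019. arXiv:1902.08179v4.
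- [LST21] Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.
- [MRZ20] P. Monmarché, M. Rousset, P.-A. Zitt. Exact targeting of Gibbs distributions using velocity-jump processes. arXiv:2008.09360.
- [NP05] Ş. Nacu, Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.*, 2005.
- [NR17] H. Narayanan, A. Rakhlin. Efficient sampling from time-varying log-concave distributions. *JMLR*, 2017.
- [NY83] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- [OW26] W. Ou, X. Wang. Tight sampling complexity with stochastic gradient oracles in fixed dimensions. arXiv:2609.12590.
- [Ran95] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

## Appendix A: Miscellaneous inequalities

Both lemmas in this appendix are standard.

**Lemma A.1.** *There is a universal $c_1\ge1$ with the following property. Let $V$ be convex with minimizer $y^\star$, let $\nu\propto e^{-V}$, and suppose $\mathbb E_\nu\|y-y^\star\|^2\le K$. Then:*

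*(a) $\mathbb E_\nu e^{(V-\min V)/2}\le2^d$.*

*(b) $\mathbb E_\nu e^{\|y-y^\star\|/(c_1\sqrt K)}\le2$.*

*(c) Every law $\mu$ satisfies*
$$\mathbb E_\mu(V-\min V)\le2d+2\operatorname{KL}(\mu\|\nu),\qquad\mathbb E_\mu\|y-y^\star\|\le c_1\sqrt K\big(1+\operatorname{KL}(\mu\|\nu)\big).$$

*(d) The Poincaré constant of $\nu$ is at most $c_1K$. It is at most $1/\alpha$ if $V$ is $\alpha$-strongly convex.*

*Proof.* For (a), normalize so that $y^\star=0$ and $V(0)=0$. Then $V(y)/2\ge V(y/2)$, so $\int e^{-V/2}\le2^d\int e^{-V}$. Part (b) is Borell's lemma [Bor74]. Part (c) follows from (a), (b) and the inequality $\mathbb E_\mu\phi\le\operatorname{KL}(\mu\|\nu)+\log\mathbb E_\nu e^\phi$. The two claims in (d) are from [KLS95, Bob99] and [BL76], respectively. ∎

**Lemma A.2.** *Let $V$ be convex with Lipschitz gradient, and let $\nu\propto e^{-V}$ have Poincaré constant at most $\kappa$. Put $\mathcal Au=\operatorname{tr}\nabla^2u-\langle\nabla V,\nabla u\rangle$. For $u\in C_c^\infty$,*
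$$\mathbb E_\nu\|\nabla u\|^2\le\kappa\,\mathbb E_\nu(\mathcal Au)^2,\qquad\mathbb E_\nu\|\nabla^2u\|_{\rm HS}^2\le\mathbb E_\nu(\mathcal Au)^2.$$
*Moreover, the functions $\mathcal Au$ are dense in the mean-zero subspace of $L^2(\nu)$.*

*Proof.* Integration by parts gives $\mathbb E\|\nabla u\|^2=-\mathbb E[(u-\mathbb Eu)\mathcal Au]$. Cauchy–Schwarz and the Poincaré inequality then give the first bound. A second integration by parts gives Bochner's identity,
$$\mathbb E(\mathcal Au)^2=\mathbb E\|\nabla^2u\|_{\rm HS}^2+\mathbb E\langle\nabla u,\nabla^2V\,\nabla u\rangle,$$
where $\nabla^2V\succeq0$ exists almost everywhere. This gives the second bound.

For density, suppose $f\in L^2(\nu)$ is orthogonal to every $\mathcal Au$. Then $m=fe^{-V}$ solves $\operatorname{div}\nabla m=-\operatorname{div}(m\nabla V)$ in the sense of distributions. The right side lies in $H^{-1}_{\rm loc}$, so $m$ and $f$ lie in $H^1_{\rm loc}$. Hence $\mathbb E\langle\nabla f,\nabla u\rangle=0$ for every compactly supported $u\in H^1$.

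Taking $u=\eta^2f$ for a smooth cutoff $\eta$ gives $\mathbb E\,\eta^2\|\nabla f\|^2\le4\,\mathbb E f^2\|\nabla\eta\|^2$. Let $\eta\uparrow1$ with $\|\nabla\eta\|_\infty\to0$. It follows that $f$ is constant. ∎
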